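\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}

\title{Learning Biased Halfspaces with Margin-Dependent Noise\\ under Every Log-Concave Marginal}
\author{Claude}
\date{Autonomous unpublished manuscript}

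\begin{document}
\maketitle

\begin{abstract}
We study halfspaces whose minority class has small mass $p$, under label noise that decays, possibly very slowly, with the distance to the boundary. Mazumdar, Mukherjee and Vardhan showed that for Gaussian inputs the mean of the minority class recovers the direction from $\widetilde O(d/p)$ samples, and that this gives excess risk $\epsilon=\Theta(p)$ from $\widetilde O(d/\epsilon+1/\epsilon^2)$ samples. They left open log-concave inputs, where that mean points the wrong way. We give a polynomial-time learner that recovers the direction at the same rate under every isotropic log-concave marginal, without knowing the marginal or the noise profile. For excess risk $\Theta(p)$ it uses $\widetilde O\big((d/p)\min\{\sqrt\lambda,p^{-1/3}\}\big)$ samples, where $\lambda$ is the density at the boundary divided by $p$. This is $\widetilde O(d/p)$, with no additive term, for Gaussian and all other log-smooth marginals. We prove a statistical-query lower bound of the same order in $d$, $p$ and $\lambda$, up to logarithms, on instances that are learnable from $\widetilde O(d/p)$ samples. Thus decaying noise, which removes the information-computation gap for Gaussians, does not remove it in general. The learner also handles every $\epsilon\le p$. For Gaussian inputs its leading term is $\widetilde O(dp^{1/3}/\epsilon^{4/3})$, which we show is minimax optimal.
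\end{abstract}

\section{Introduction}

When one class is rare, the cost of learning a halfspace depends on where the label noise sits. Suppose the inputs are Gaussian and the minority class has mass $p$. If all labels are flipped at one constant rate, then $\widetilde O(d/p)$ samples suffice for excess risk $\Theta(p)$, but efficient statistical-query (SQ) algorithms pay quadratically in $1/p$~\cite{ddkwz}. Mazumdar, Mukherjee and Vardhan~\cite{mmv} recently showed that this gap disappears when the flip probability decays with the margin, even very slowly. The average of the examples carrying the rarer label then gives the direction from $\widetilde O(d/p)$ samples.

Their estimator relies on rotational symmetry. For example, let $X$ be uniform on $[-\sqrt3,\sqrt3]^d$, let the normal be $w^\star=(2,1,0,\dots,0)/\sqrt5$, and let the labels be noiseless. As $p\to0$, the minority mean tends to $-\sqrt3\,(1,1,0,\dots,0)$, which is about $18^\circ$ away from $-w^\star$. More samples do not help. The failure on log-concave laws is pointed out in \cite[Section~5]{mmv}, where finding a correction is left open.

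There is a second difficulty. For a Gaussian, an angle of $1/\mathrm{polylog}(1/p)$ is enough for excess risk $\Theta(p)$. For a log-concave law the minority class may be a thin sliver along a face of the support, and a polynomially small rotation may lose most of it. Recovering the direction and predicting well therefore become separate problems.

\emph{Which of the Gaussian rare-class guarantees hold for all log-concave marginals, and what is the cost of those that do not?}

We show that direction recovery carries over with only logarithmic loss. The worst-case cost of prediction is governed by the ratio $\lambda$ of the density at the boundary to the mass behind it, which for a Gaussian is the inverse Mills ratio.

\subsection{Our Results}

In the informal statements the marginal is an unknown isotropic log-concave law, and the noise profile is unknown and regularly varying in the sense of~\cite{mmv}. One polynomial-time algorithm (Algorithm~\ref{alg:main}) gives both upper bounds.

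\begin{theorem}[Informal: direction recovery]
The direction can be recovered to any angle $\tau$ from $\widetilde O(d/(p\tau^2))$ samples.
\end{theorem}

\begin{theorem}[Informal: halfspace learning]
For every $\epsilon\le p$, a halfspace with excess risk $\epsilon$ can be learned from
\[
\widetilde O\left(\frac{d\,\min\{1,\;p^{1/3}\sqrt\lambda\}}{\epsilon^{4/3}}+\frac{p}{\epsilon^2}\right)
\]
samples. For $\epsilon=\Theta(p)$ this is $\widetilde O\big((d/p)\min\{\sqrt\lambda,p^{-1/3}\}\big)$.
\end{theorem}

\begin{theorem}[Informal: lower bounds]
For $\epsilon=\Theta(p)$, efficient SQ algorithms have sample cost $\widetilde\Omega\big((d/p)\min\{\sqrt\lambda,p^{-1/3}\}\big)$ in the worst case, even if they know the marginal and the profile. For Gaussian inputs and $\epsilon\le cp$, every algorithm needs $\Omega(dp^{1/3}/\epsilon^{4/3})$ samples in the worst case.
\end{theorem}

Table~\ref{tab} compares these bounds with~\cite{mmv}. We improve the class of marginals, the range of $\epsilon$, and the dimension-free term. In exchange, our running time is polynomial, whereas theirs is nearly linear.

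\begin{table}[h]
\centering\small
\begin{tabular}{@{}llccl@{}}
\toprule
Marginal & Goal & \cite{mmv} & This paper & Lower bound\\
\midrule
Log-concave & angle $c/t^\star$ & $d/p$ (Gaussian only) & $d/p$ & \\
Gaussian & $\epsilon=\Theta(p)$ & $d/p+1/p^2$ & $d/p$ & $d/p$\\
Gaussian & $\epsilon\ll p$ & $dp/\epsilon^2+1/\epsilon^2$ ($\dagger$) & $dp^{1/3}/\epsilon^{4/3}+p/\epsilon^2$ & $dp^{1/3}/\epsilon^{4/3}$\\
Log-concave & $\epsilon=\Theta(p)$ & not covered & $(d/p)\min\{\sqrt\lambda,p^{-1/3}\}$ & same order (SQ)\\
\bottomrule
\end{tabular}
\caption{Worst-case sample bounds under regularly varying noise, without logarithmic factors. The entry ($\dagger$) is not stated in \cite{mmv}. It is what their analysis gives at a smaller target angle.}
\label{tab}
\end{table}

\section{Technical Preliminaries}

\paragraph{Notation.} The letters $c,C$ denote positive universal constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. The notation $\widetilde O$ hides powers of the logarithm of its argument. We write $\phi,\Phi$ for the standard normal density and CDF. Throughout, $d\ge2$.

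\paragraph{Log-concave halfspace model.} The input $X\in\R^d$ has a log-concave density, mean zero and identity covariance. The target is $f^\star(x)=\sign(\ip{w^\star}{x}+t^\star)$ with $\|w^\star\|=1$. As in the main theorem of~\cite{mmv}, we assume $t=t^\star\ge1$. The case $t^\star\le-1$ is symmetric, and the algorithm is not told which case holds. Let $Z=\ip{w^\star}{X}$ have density $\rho$ and CDF $F$, and put
\[
p=F(-t)>0,\qquad \lambda=\max\{1,\rho(-t)/p\},\qquad u(z)=\min\{F(z),1-F(z)\}.
\]
The excess risk of $f$ is $\err(f)-\err(f^\star)$, where $\err(f)=\PP(f(X)\ne Y)$.

\paragraph{Log-concave facts.} We use upper semicontinuous densities and the following standard facts.
\begin{itemize}
\item[(L1)] Marginals, convolutions, affine images and restrictions to convex sets preserve log-concavity~\cite{prekopa}. In particular $F$ and $1-F$ are log-concave.
\item[(L2)] An isotropic log-concave density $f$ on $\R$ or $\R^2$ satisfies $f(x)\le Ce^{-c\|x\|}$ everywhere~\cite{klt}, and $f(x)\ge c$ for $\|x\|\le1/9$ \cite[Theorem~5.14]{lv}.
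\item[(L3)] On $\R$, such a density is at least $c$ times the smaller of the two tail probabilities. This follows from $f(0)\ge c$ and the monotone hazard rates given by (L1).
\end{itemize}
In particular $t\le C\log(e/p)$, $F(0)\ge c$, and $u(z)\ge cF(z)$ for $z\le1/10$.

\subsection{Noise Families}

The label $Y$ equals $f^\star(X)$, flipped with probability $g(|Z+t|)$, where $g:[0,\infty)\to[0,1/2]$ is nonincreasing~\cite{bylander}. We write $p_-=\PP(Y=-1)$, so that $p_-\ge p/2$.

\begin{definition}[Decay across the bulk]
For $\gamma\in(0,1]$, the noise is \emph{$\gamma$-decaying} if $g(t+\frac1{10})\le(1-\gamma)g(t)$.
\end{definition}

This is our only further assumption, and it is weaker than the one in~\cite{mmv}. There, a profile is $(a,A)$-\emph{regularly varying} if it is absolutely continuous, tends to zero, and satisfies $-g'(x)\ge a\,g(x)/((1+x)\log^A(e+x))$ for almost all $x\ge1$. Integrating over $[t,t+\frac1{10}]$ shows that such noise is $\gamma$-decaying with
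\begin{equation}\label{eq:gamma}
1/\gamma=O_{a,A}\big(t\log^A(e+t)\big),
\end{equation}
which is polylogarithmic in $1/p$.

\section{Overview of Techniques}

\paragraph{Matched pairs.} The minority mean compares the rare examples with the whole population. We compare each of them with an example of the other label that has nearly the same score under the current guess $w$. For any two inputs $X_1,X_2$, monotonicity gives
\[
\E\big[(Y_2-Y_1)\ip{w^\star}{X_2-X_1}\,\big|\,X_1,X_2\big]\ge0,
\]
whatever the marginal. If the inputs are neighbors in the order of $\ip wX$, their difference is nearly orthogonal to $w$. A sum of such signed differences therefore separates $w^\star$ from $w$, provided it rises above its sampling error.

Fix a sample size $n$, and set $L=\log n$ and $k=\lceil C_1(dL+\log(1/\delta))\rceil$. Given $w\neq0$, sort the sample by $S_i=\ip w{X_i}$. A \emph{window} is a run of $2m$ consecutive examples, with $m\ge k$, that has at least $m$ examples on each side. Number its examples $1,\dots,2m$, and for $j\le m$ let
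\[
\zeta_j=\frac{Y_{2j}-Y_{2j-1}}2,\qquad
\Delta_j=X_{2j}-X_{2j-1}-\frac{S_{2j}-S_{2j-1}}{S_{2m}-S_1}\,(X_{2m}-X_1).
\]
The last term makes $\Delta_j$ exactly orthogonal to $w$. Define
\[
G=\sum_j\zeta_j\Delta_j,\quad N=\sum_j|\zeta_j|,\quad R(v)=\frac1m\sum_j|\ip v{\Delta_j}|,\quad T=\max\{\ip Gv:R(v)\le1\}.
\]
The window \emph{rejects} $w$ if $T>C_2L^2(\sqrt{kN}+k)$. Normalizing by $R$ removes the unknown shape of the marginal in the window. The threshold grows with the number $N$ of discordant pairs, which is at most the number of rare labels. This is why the sample cost is linear in $1/p$.

\begin{algorithm}[h]
\caption{\textsc{Matched-Pair Learner}}\label{alg:main}
\begin{algorithmic}[1]
\Require Two independent samples of size $n$, and $\delta\in(0,1/2)$
\State Start the ellipsoid method from the unit ball
\For{at most $20d^2L$ rounds, with $o$ the current center}
\State If $\|o\|>1$, keep $\{v:\ip o{v-o}\le0\}$ and go to the next round
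\State Let $w$ be $o/\|o\|$ rounded to the grid $n^{-5}\mathbb Z^d$ (take $w=e_1$ if $o=0$)
\State If a window of the first sample rejects $w$, keep $\{v:\ip G{v-o}\ge0\}$. Otherwise exit the loop
\EndFor
\State Normalize $w$. From now on use the second sample, with $S_i=\ip w{X_i}$
\State $\widehat y\gets-\sign\sum_iY_i\one\{|S_i|\le1/2\}$ \Comment{rare label}
\State Choose $\widehat w\in\{\pm w\}$ with $\widehat y\sum_{i:Y_i=\widehat y}\ip{\widehat w}{X_i}\ge0$ \Comment{orientation}
\State Choose a left or right half-line $A$ minimizing $-\widehat y\sum_iY_i\one\{S_i\in A\}+C_3\sqrt{N_A\log(n/\delta)}$, where $N_A=\#\{i:S_i\in A\}$
\State \Return $\widehat w$, and the halfspace $\widehat f$ that predicts $\widehat y$ exactly when $\ip wx\in A$
\end{algorithmic}
\end{algorithm}

Here $C_1,C_2,C_3$ are large universal constants. Each round solves at most $n^2$ linear programs, so the running time is polynomial. The algorithm does not use $p$, $\lambda$, $\gamma$ or the target accuracy.

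\begin{theorem}[Direction recovery]\label{thm:dir}
Let $X$ be isotropic log-concave, let the noise be $\gamma$-decaying, and let $0<\tau\le\gamma$. If
\[
n\ge \frac{CL^{10}k}{\gamma^2\tau^2p_-},
\]
then $\angle(\widehat w,w^\star)\le\tau$ with probability at least $1-\delta$.
\end{theorem}

Under regular variation, take $\tau=\min\{\gamma,c/t\}$. By~\eqref{eq:gamma}, $\widetilde O((d+\log(1/\delta))/p)$ samples then suffice for angle $c/t$. This is the Gaussian guarantee of~\cite{mmv}, now for all log-concave marginals.

\begin{theorem}[Halfspace learning]\label{thm:risk}
Let $X$ be isotropic log-concave, let the noise be $\gamma$-decaying, and let $0<\epsilon\le p$. Put $\kappa=\min\{p_-,\,p\lambda^{3/2}\}$. If
\[
n\ge\frac{CL^{12}k\,\kappa^{1/3}}{\gamma^2\epsilon^{4/3}}+\frac{Cp\log(n/\delta)}{\epsilon^2},
\]
then $\err(\widehat f)-\err(f^\star)\le\epsilon$ with probability at least $1-\delta$.
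\end{theorem}

For $\epsilon>p$ a constant classifier already has excess risk at most $\epsilon$.

\begin{proof}[Proof sketch]
We ignore logarithms and $\gamma$, and write $\nu\approx d/n$. For an interval $I$ of scores, let $D(I)$ measure how much $\PP(Y=-1\mid X)$ still varies among inputs that share a score in $I$. When no window rejects $w$, we obtain the certificate
\[
D(I)\lesssim\sqrt{\nu\,\PP(Y=-1,\ \ip wX\in I)}+\nu\qquad\text{for all } I.
\]
For $I=\R$ the left side is at least $p_-$ times the angle, which gives Theorem~\ref{thm:dir}.

For the risk we use the certificate twice. With $I=\R$, it confines the mistakes of a suitable threshold along $w$ to a band whose observed negatives have mass about $\sqrt{\nu\kappa}$. With $I$ equal to that band, it bounds the excess risk by $\sqrt{\nu\sqrt{\nu\kappa}}=\nu^{3/4}\kappa^{1/4}$. The first step must transfer information from the bulk, where the noise decays, to the boundary, where the geometry may be very different. We do so by showing that the disagreement between two halfspaces of equal mass is a log-concave function of the threshold of one of them. Appendices~\ref{app:cert} and~\ref{app:risk} contain the full proofs.
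\end{proof}

\paragraph{A specialization: log-smooth marginals.} The following covers Gaussians, products of logistic laws, and log-concave laws smoothed by Gaussian noise of constant variance.

\begin{corollary}\label{cor:smooth}
If the density of $X$ is $e^{-\Psi}$ with $0\preceq\nabla^2\Psi\preceq\beta I$, then $\lambda\le1+C\sqrt{\beta\log(e/p)}$. For constant $\beta$ and $\delta$ and regularly varying noise, $\widetilde O(dp^{1/3}/\epsilon^{4/3}+p/\epsilon^2)$ samples therefore suffice for every $\epsilon\le p$.
\end{corollary}

\section{Lower Bounds}

The oracle $\mathrm{VSTAT}(M)$ of~\cite{fgrvx} models access to $M$ samples. Given a query $\psi(X,Y)\in[0,1]$ with mean $a$, it returns any value within $\max\{1/M,\sqrt{a(1-a)/M}\}$ of $a$.

\begin{theorem}[The factor $\sqrt\lambda$ is necessary for SQ algorithms]\label{thm:sq}
Let $\lambda_0\ge C$ and $0<p_0\lambda_0^{3/2}\log\lambda_0\le c$. Let $r\ge2$ be even and $d\ge Cr\log^3\lambda_0$. There are an isotropic log-concave marginal, a $(c,0)$-regularly varying profile $g\le1/4$, and a family of targets sharing the values $t^\star\ge1$, $p\asymp p_0$ and $\lambda\asymp\lambda_0$, with the following property. Every algorithm that makes at most $e^r/4$ queries to $\mathrm{VSTAT}(M)$, where
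\[
M\le\frac{c\,d\sqrt{\lambda_0}}{p_0\,r\log^4\lambda_0},
\]
has excess risk at least $p/4$ with probability at least $1/2$, for some target and some valid oracle.
\end{theorem}

A polylogarithmic $r$ already allows superpolynomially many queries. The largest admissible $\lambda_0$ gives the bound $\widetilde\Omega(d/p^{4/3})$. Since $g\le1/4$, empirical risk minimization learns the same instances to excess risk $p/8$ from $\widetilde O(d/p)$ samples~\cite{mn}, so the obstruction is computational. The exponent of $\epsilon$, in contrast, is forced on all algorithms.

\begin{theorem}[Minimax lower bound]\label{thm:minimax}
Let $X\sim\mathcal N(0,I_d)$ with $d\ge C$, let $t^\star\ge1$, and let $\epsilon\le cp$. There is a $(1,0)$-regularly varying profile for which every learner that attains excess risk $\epsilon$ with probability $2/3$ for all $w^\star$ uses at least $c\,dp^{1/3}/\epsilon^{4/3}$ samples.
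\end{theorem}

Thus Corollary~\ref{cor:smooth} is optimal up to logarithms whenever $d\ge(p/\epsilon)^{2/3}$. Both theorems are proved in Appendix~\ref{app:lower}.

\section{Limitations and Open Questions}

We have not optimized the powers of $\log n$, and we do not know whether nearly linear time is possible for general log-concave marginals. Theorem~\ref{thm:sq} applies to SQ algorithms only. Algorithm~\ref{alg:main} handles individual examples, so the agreement of the two bounds is evidence of optimality among efficient algorithms and not a proof of it. We also do not claim that the dimension-free term $p/\epsilon^2$ is optimal when $\epsilon\ll p$.

\appendix

\section{Related Work}

\paragraph{Margin-dependent noise.} The model is due to Bylander~\cite{bylander}, and Servedio~\cite{servedio} analyzed averaging under it for homogeneous halfspaces on the sphere. The closest work is~\cite{mmv}, from which we take the problem and the insight that the decay of the noise is itself a source of signal. The labels also form a monotone single-index model. Isotron and its refinement~\cite{ks,kkks} learn such models under general bounded marginals. They assume a Lipschitz link, which fails here whenever $g(0)<1/2$, and their error bounds do not scale with $p$.

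\paragraph{The choice of marginal.} For log-concave marginals, homogeneous halfspaces are efficiently learnable under Tsybakov noise~\cite{tsy}. For affine halfspaces with adversarial labels, Diakonikolas, Kane and Ma~\cite{dkm} reach the optimal error up to logarithmic factors in polynomial time, and Zheng~\cite{zheng} reaches $O(\mathrm{opt})+\epsilon$. In our setting $\mathrm{opt}$ can be far larger than $p$, and a constant classifier then meets those guarantees.

\paragraph{Sources of the techniques.} Putting the minority cap in isotropic position, and comparing disagreement with the angle in those coordinates, is done by Zheng~\cite{zheng}. Lemmas~\ref{lem:coords} and~\ref{lem:local}(a) are versions of estimates in that paper, which we reprove in the form we need. Differencing sorted neighbors to remove an unknown function is a device from semiparametric regression~\cite{yatchew}, and correlating residuals with the input is the idea of Isotron~\cite{ks}. Searching slabs for a witness against the current guess, and passing it to a convex optimization method, appears in~\cite{ckmy,tsy}. Our SQ instance places the Gaussian instance of~\cite{ddkwz} along a face of the support, and the tensor-power moment argument follows~\cite{bbhls,dkrs}.

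\section{The Certificate}\label{app:cert}

Let $q(z)=\PP(Y=-1\mid Z=z)$. It is nonincreasing, and we take its left-continuous version. Then
\begin{equation}\label{eq:layer}
q(z)=q(\infty)+\mu([z,\infty))
\end{equation}
for a measure $\mu$ of mass at most one. Fix $w\ne0$ and write $S=\ip wX$, $B=\one\{Y=-1\}$ and $b_z(s)=\PP(Z\le z\mid S=s)$. If $Z'$ is a conditionally independent copy of $Z$ given $S$, then~\eqref{eq:layer} gives
\[
h(s):=\tfrac12\E\big[|q(Z)-q(Z')|\,\big|\,S=s\big]=\int b_z(s)(1-b_z(s))\,d\mu(z).
\]
For an interval $I$ define
\begin{gather*}
D_z(I)=\E[b_z(S)(1-b_z(S))\one\{S\in I\}],\qquad D(I)=\int D_z(I)\,d\mu(z)=\E[h(S)\one\{S\in I\}],\\
V(I)=\min_{y=\pm1}\PP(Y=y,\,S\in I).
\end{gather*}

\begin{proposition}[Certificate]\label{prop:cert}
Let $n\ge k$ and $\nu=CL^6k/n$. With probability at least $1-\delta/2$, the loop of Algorithm~\ref{alg:main} exits at a vector $w$ for which
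\begin{equation}\label{eq:cert}
D(I)\le\sqrt{\nu V(I)}+\nu\qquad\text{for every interval } I.
\end{equation}
\end{proposition}

The proof uses only that $q$ is nonincreasing. Property~\eqref{eq:cert} is unchanged if we rescale $w$, negate it, or exchange the labels.

We first record an elementary inequality. If a random variable $W$ has density at most $C$ and $b=\PP(W\le a)$, then $\E[a-W\mid W\le a]\ge b/(2C)$ and $\E[W-a\mid W>a]\ge(1-b)/(2C)$. Hence
\begin{equation}\label{eq:cov}
-\Cov(\one\{W\le a\},W)=b(1-b)\big(\E[W\mid W>a]-\E[W\mid W\le a]\big)\ge c\,b(1-b).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Fix a grid vector $w$ with $1/2\le\|w\|\le2$. Every event used below fails with probability at most $Ce^{-ck}$, with constants that do not depend on $C_1$. Over all grid vectors, windows and net points there are $n^{O(d)}$ such events. For large $C_1$ they therefore all hold with probability at least $1-\delta/2$.

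\medskip\noindent\emph{Step 1: counts in intervals.} For each weight $\psi\in\{1,h(S),B,1-B\}$ and all intervals $I$,
\begin{equation}\label{eq:counts}
\tfrac n2\,\E[\psi\one\{S\in I\}]-\tfrac k{10}\le\sum_i\psi_i\one\{S_i\in I\}\le2n\,\E[\psi\one\{S\in I\}]+\tfrac k{10}.
\end{equation}
To see this, apply Chernoff's bound, with $k/20$ in place of $k/10$, to the intervals whose endpoints are $j/n$-quantiles of $S$. Every interval lies between two of these whose masses differ by at most $2/n$.

\medskip\noindent\emph{Step 2: the conditional laws in a window.} Condition on scores $S_i$ that satisfy~\eqref{eq:counts} for $\psi=1$. The examples remain independent. Fix a window, and let $I=[S_1,S_{2m}]$ in its own numbering. By~\eqref{eq:counts}, $I$ has mass at most $5m/n$, and each side of $I$ has mass at least $m/(3n)$. Let $I^+$ extend $I$ by mass $m/(3n)$ on each side. Given $S\in I^+$, the interval $I$ lies between the quantiles $1/17$ and $16/17$ of $S$.

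Under the log-concave law of $X$ given $S\in I^+$, regress $\ip vX$ linearly on $(1,S)$. Let $W$ be the residual and $\sigma(v)$ its standard deviation. Then $\sigma$ is a Euclidean norm on $\R^d/\R w$, and it depends on the sample only through the scores.

Fix $v$ with $\sigma(v)=1$. The standardized score and $W$ form an isotropic log-concave pair. By (L2) and (L3), the density $\rho_S$ of $S$ varies by at most a constant factor on $I$, and
\begin{equation}\label{eq:slice}
\text{for every $s\in I$, the density of $W$ given $S=s$ is at most $Ce^{-c|\cdot|}$.}
\end{equation}
The affine function of $S$ cancels in $\ip v{\Delta_j}$, so
\[
\ip v{\Delta_j}=A_j-\omega_j(W_{2m}-W_1),\qquad A_j=W_{2j}-W_{2j-1},\qquad\omega_j\ge0,\quad\sum_j\omega_j\le1.
\]
By~\eqref{eq:slice}, the $A_j$ are independent and subexponential with $\E|A_j|\asymp1$. We may also assume $|W_{2m}-W_1|\le c'k$, for a small constant $c'$ of our choice. Since $m\ge k$, Bernstein's inequality gives $R(v)\asymp1$. We apply this on a net of small constant radius in the unit sphere of $\sigma$, which has $C^d$ points. As $R$ is a seminorm,
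\begin{equation}\label{eq:R}
R(v)\asymp\sigma(v)\qquad\text{for all }v.
\end{equation}

\medskip\noindent\emph{Step 3: the mean.} Let $b(s)=\E[B\mid S=s]$. The function $b_z\rho_S$ is log-concave by (L1), hence unimodal, and it is at most $\rho_S$. Since $\rho_S$ is unimodal and constant up to a constant factor on $I$, the ratio $b_z$ has total variation at most $C$ on $I$. By~\eqref{eq:layer}, so does $b$. Now $\zeta_j=B_{2j-1}-B_{2j}$, and independence gives
\[
\E[\zeta_jA_j]=-\Cov(B_{2j},W_{2j})-\Cov(B_{2j-1},W_{2j-1})-\big(b(S_{2j})-b(S_{2j-1})\big)\E A_j.
\]
The last terms sum to $O(1)$. With $(Z',W')$ a conditionally independent copy, truncating $W-W'$ at $CL$ gives
\[
|\Cov(B,W\mid S=s)|=\tfrac12\big|\E[(q(Z)-q(Z'))(W-W')\mid S=s]\big|\le CLh(s)+1/n.
\]
For $v=w^\star/\sigma(w^\star)$, the variable $Z$ is an increasing affine function of $W$ when $S$ is fixed. Then~\eqref{eq:layer} and~\eqref{eq:cov} give $-\Cov(B,W\mid S=s)\ge ch(s)$. Write $H=\sum_{i\le2m}h(S_i)$. We have shown that $\sum_j\E[\zeta_jA_j]$ is at most $CLH+C$ for every $v$ with $\sigma(v)=1$, and at least $cH-C$ for $v=w^\star/\sigma(w^\star)$.

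\medskip\noindent\emph{Step 4: the fluctuation.} Clip each $A_j$ to $[-CL,CL]$. The remainders $r_j=(|A_j|-CL)_+$ satisfy $\E e^{cr_j}\le1+n^{-2}$. Their sum thus has mean $O(1)$, and it is at most $k$ except with probability $2e^{-ck}$. The clipped terms $\zeta_jA_j$ have total variance at most $CL^2\E N$, and Chernoff's bound gives $\E N\le2N+k$. By Bernstein's inequality, $\sum_j\zeta_jA_j$ is within $CL\Xi$ of its mean, where $\Xi=\sqrt{kN}+k$. Using the net again,
\begin{equation}\label{eq:two}
\ip Gv\le CL(H+\Xi)\,\sigma(v)\ \text{ for all }v,\qquad \ip G{w^\star}\ge(cH-CL\Xi)\,\sigma(w^\star).
\end{equation}
Together with~\eqref{eq:R}, this gives
\begin{equation}\label{eq:T}
cH-CL\Xi\le T\le CL(H+\Xi).
\end{equation}
If $\sigma(w^\star)=0$, then $w$ is parallel to $w^\star$ and $H=0$, so~\eqref{eq:T} still holds.

\medskip\noindent\emph{Step 5: a rejection gives a valid cut.} Suppose the window rejects $w$. For large $C_2$, \eqref{eq:T} shows that $H$ exceeds a large multiple of $L\Xi$. Then~\eqref{eq:two} gives $\ip G{w^\star}\ge cH\sigma(w^\star)$ and $\ip Gv\le CLH\sigma(v)$.

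Let $\theta\le\pi/2$ be the angle between the lines of $w$ and $w^\star$. Since $I^+$ has mass at least $1/n$, we have $\sigma(v)\le\sqrt n\|v\|$. For the same reason, each variable $\ip{w^\star-aw}X$ has conditional density at most $Cn/\sin\theta$, so $\sigma(w^\star)\ge c\theta/n$. Next, $H\ge k$ and~\eqref{eq:counts} give $D(\R)\ge1/n$. Lemma~\ref{lem:mono} below, which concerns only the population, gives $D(\R)\le C\theta$. Hence $\theta\ge c/n$ and
\[
\ip G{w^\star}\ge\frac{c\|G\|}{Ln^{5/2}}\ge n^{-3}\|G\|>0.
\]
Since $\ip Gw=0$ and the rounding error is at most $n^{-4}$, the center satisfies $\ip Go\le n^{-4}\|G\|$. So no cut removes a point of the ball of radius $n^{-4}$ about $w^\star/2$. Each round multiplies the volume of the ellipsoid by at most $e^{-1/(2d+2)}$. The loop therefore exits within $20d^2L$ rounds.

\medskip\noindent\emph{Step 6: no rejection gives the certificate.} If no window rejects $w$, then~\eqref{eq:T} gives $H\le CL^2(\sqrt{kN}+k)$ for every window. Let $I$ be any interval. Discard the $2k$ lowest and the $2k$ highest ranks of the whole sample. Cut the remaining examples in $I$ at the middle rank, at the ranks $2^jk$ in the lower half, and symmetrically in the upper half. This makes $O(L)$ pieces. At most four have fewer than $2k$ examples, and each of the others is a window after at most one example is dropped. Only $O(k)$ examples are left out, and $h\le1$. Every discordant pair contains both labels, so by~\eqref{eq:counts} the counts $N$ of these windows sum to at most $2nV(I)+k$. Therefore
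\[
\sum_ih(S_i)\one\{S_i\in I\}\le CL^3\big(\sqrt{knV(I)}+k\big),
\]
and~\eqref{eq:counts} gives~\eqref{eq:cert}.
\end{proof}

\section{From the Certificate to Angle and Excess Risk}\label{app:risk}

In this appendix $w$ is a unit vector with $\theta=\angle(w,w^\star)\in(0,\pi/2]$. We work in the plane spanned by $w$ and $w^\star$, where $X$ has an isotropic log-concave density $f_0$. For $u(z)>0$, define $s(z)$ by $\PP(S\le s(z))=F(z)$, and let
\[
e(z)=\PP(Z\le z,\,S>s(z))=\PP(Z>z,\,S\le s(z)).
\]
Set $e(z)=0$ if $u(z)=0$. Thus $2e(z)$ is the disagreement between two halfspaces of equal mass, and $e\le u$.

\subsection{Comparing thresholds}

\begin{lemma}[Log-concavity of the disagreement]\label{lem:mono}
The function $e$ is log-concave, and $D_z(\R)\le2e(z)\le C\theta$ for all $z$. If $z\le z'\le1/10$, then $e(z')\ge c\,e(z)$.
\end{lemma}

\begin{proof}
The functions $P_1(z,s)=\PP(Z\le z,S>s)$ and $P_2(z,s)=\PP(Z>z,S\le s)$ are convolutions of a log-concave density with indicators of quadrants, so they are jointly log-concave. As functions of $s$, the first is nonincreasing and the second is nondecreasing, and they agree at $s(z)$. Hence
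\begin{equation}\label{eq:minmax}
e(z)=\sup_s\min\{P_1,P_2\}=\inf_s\max\{P_1,P_2\}.
\end{equation}
Pointwise minima and partial suprema preserve log-concavity, so $e$ is log-concave.

The quantity $D_z(\R)$ is at most the error of any rule that predicts $\one\{Z\le z\}$ from $S$, so it is at most $2e(z)$. Write $S=Z\cos\theta+Z^\perp\sin\theta$ in orthonormal coordinates. For $\theta\le\pi/4$, take $s=z\cos\theta$ in~\eqref{eq:minmax}. By (L2), $e(z)\le\PP(|Z-z|\le|Z^\perp|\tan\theta)\le C\theta$. For larger $\theta$ the bound is trivial.

By (L2), $f_0\ge c$ on a disc of radius $1/90$ centered on the line $Z=1/10$. This line and the level line of $S$ through the center bound two opposite sectors of opening $\theta$. For every $s$, one of these sectors lies in the symmetric difference of $\{Z\le1/10\}$ and $\{S\le s\}$. Thus $e(1/10)\ge c\theta\ge c\,e(z)$. Log-concavity gives $e(z')\ge\min\{e(z),e(1/10)\}\ge c\,e(z)$.
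\end{proof}

\subsection{Local coordinates}

\begin{lemma}[Cap normalization; cf.~\cite{zheng}]\label{lem:coords}
Let $u=u(z)>0$ and $\ell=1+\log(1/u)$. There are affine coordinates $(x,y)$ on the plane, with $x=(Z-z)/a$ and $0<a\le C\ell$, in which the density of $X$ is $uf$, where
\[
f\ge c\ \text{ on a disc of radius $c$ about the origin},\qquad f(x,y)\le Ce^{C|x|-c|y|}\ \text{ everywhere}.
\]
\end{lemma}

\begin{proof}
By symmetry, assume $F(z)=u$. Condition on the half-plane $\{Z\le z'\}$ of mass $2u$, which is the whole plane if $u=1/2$. Put this law in isotropic position, with first coordinate the standardized $Z$, and call its density $f_1$. The conditional standard deviation $a$ of $Z$ is at most $C\ell$, by the tail bound in (L2).

The line $Z=z$ bisects $f_1$, and the marginals of $f_1$ are bounded. So each side has mass at least $1/4$ at distance at least $c$ from the line. By (L2), for a small constant $c'$ the convex set $\{f_1\ge c'\}$ has mass at least $0.9$, has diameter at most $C$, and contains the central disc of radius $1/9$. It therefore contains a point at distance at least $c$ from the line, on the side opposite the center. The convex hull of this point and the central disc contains a disc of radius $c$ centered on the line. Move the origin there, and shrink the radius so that the disc stays in the conditioning half-plane.

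On that half-plane $f=2f_1$. This gives the lower bound, and the upper bound for $x\le0$. Let $x>0$, and fix a constant $c_0$ such that $(-c_0,0)$ is in the disc. With $\vartheta=c_0/(c_0+x)$, log-concavity gives
\[
f(x,y)^\vartheta f(-c_0,0)^{1-\vartheta}\le f(0,\vartheta y)\le Ce^{-c\vartheta|y|}.
\]
Hence $f(x,y)\le C^{1/\vartheta}e^{-c|y|}$, as required.
\end{proof}

Fix such coordinates for each $z$. After reflecting $y$ if necessary, $S$ is an increasing affine function of $x\cos\alpha+y\sin\alpha$ for some $\alpha=\alpha(z)\in(0,\pi)$. We call $\alpha(z)$ the \emph{local angle}.

\begin{lemma}[Local angle]\label{lem:local}
With $u$, $\ell$ and $\alpha$ as above,
\[
\text{\rm(a)}\ \ e(z)\asymp u\alpha,\qquad
\text{\rm(b)}\ \ D_z(\R)\ge cu\sin\alpha,\qquad
\text{\rm(c)}\ \ \sin\alpha\ge c\max\{\alpha,\theta\}/\ell.
\]
Consequently, for all $z$,
\begin{equation}\label{eq:eD}
e(z)+\theta u(z)\le CL\,D_z(\R)+C/n.
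\end{equation}
\end{lemma}

\begin{proof}
(a) The lower bound is the sector argument of Lemma~\ref{lem:mono}, applied in the disc of Lemma~\ref{lem:coords}. If $\alpha$ is below a small constant, then~\eqref{eq:minmax} and the upper bound on $f$ give $e(z)\le\PP(|x|\le|y|\tan\alpha)\le Cu\alpha$. Otherwise use $e\le u$.

(b) For $|s|\le c\sin\alpha$, the line $x\cos\alpha+y\sin\alpha=s$ meets $x=0$ within half the radius of the disc. It then has a segment of length at least $c$ in the disc on each side of $x=0$. On this line, $\min\{b_z,1-b_z\}$ times the density of $x\cos\alpha+y\sin\alpha$ is therefore at least $cu$. Integrate over $s$.

(c) As functions on the plane, $f$ is a constant multiple of $f_0$. The multiple is at least $c$, because $f\ge c$ somewhere and $f_0\le C$. Hence $f\ge c$ on the disc of radius $1/9$ about the mean of $X$, taken in the original coordinates. The upper bound on $f$ then forces $|y|\le C(1+|x|)$ on that disc. There we also have $a|x|\le1+|z|\le C\ell$, and so $a|y|\le C\ell$. Since $y$ is affine, its gradient in the original coordinates satisfies $\|a\nabla y\|\le C\ell$.

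Now $w$ is a positive multiple of $w^\star\cos\alpha+a\nabla y\,\sin\alpha$. It follows that $\theta\le C\ell\alpha$ and $\pi-\theta\le C\ell(\pi-\alpha)$. Since $\theta\le\pi/2$, the second inequality gives $\pi-\alpha\ge c/\ell$. This proves (c), because $\sin\alpha\ge c\min\{\alpha,\pi-\alpha\}$.

Finally, \eqref{eq:eD} follows from (a)--(c) if $u(z)\ge1/n$, and from $e\le u$ otherwise.
\end{proof}

\begin{lemma}[A small local angle gives a thin band]\label{lem:band}
There is a constant $c_\star>0$ with the following property. If $\alpha(z)\le c_\star/L$, then there are $z_-<z<z_+$ and $s_-<s(z)<s_+$ such that $\PP(s_-\le S\le s_+)\le CL\,u(z)\alpha(z)$ and each of the events
\begin{equation}\label{eq:four}
\{Z\le z_-,\,S>s(z)\},\quad\{Z\ge z_+,\,S\le s(z)\},\quad\{Z\ge z_-,\,S<s_-\},\quad\{Z\le z_+,\,S>s_+\}
\end{equation}
has probability at most $1/n$.
\end{lemma}

\begin{proof}
The variable $\tilde x=x+y\tan\alpha$ is an increasing affine function of $S$. Let $\eta=C'L\alpha$ for a large constant $C'$. Choose $c_\star$ so small that the density of $x$ is $\asymp u$ on $[-5\eta,5\eta]$ and $5\eta\le1$.

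Let $|x_0|\le1$. If $x\le x_0$ and $\tilde x\ge x_0+\eta$, or if $x\ge x_0$ and $\tilde x\le x_0-\eta$, then $|x-x_0|+\eta\le|y|\tan\alpha$. The probability of this is at most
\begin{equation}\label{eq:cross}
Cu\int_{|y|\ge\eta/\tan\alpha}|y|\tan\alpha\;e^{C|y|\tan\alpha-c|y|}\,dy\le u\alpha/n.
\end{equation}
Thus $\PP(\tilde x\le2\eta)\ge\PP(x\le\eta)-u\alpha/n>F(z)$, and similarly $\PP(\tilde x\le-2\eta)<F(z)$. So $s(z)$ corresponds to a value of $\tilde x$ in $[-2\eta,2\eta]$. Let $z_\pm$ correspond to $x=\pm3\eta$, and $s_\pm$ to $\tilde x=\pm4\eta$. The four bounds are then instances of~\eqref{eq:cross}. Also $\PP(|\tilde x|\le4\eta)\le\PP(|x|\le5\eta)+2u\alpha/n\le CLu\alpha$.
\end{proof}

Let $f_w(X)=\sign(S-s(-t))$. This halfspace has normal $w$ and negative mass $p$.

\begin{lemma}[Localized risk]\label{lem:locrisk}
Let $z_-\le-t\le z_+$ and $I=[s_-,s_+]$, with infinite endpoints allowed. If the events~\eqref{eq:four} with $z=-t$ each have probability at most $1/n$, then
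\[
\err(f_w)-\err(f^\star)\le CL\big(D(I)+1/n\big).
\]
\end{lemma}

\begin{proof}
The excess risk is $\E[|1-2q(Z)|\one\{f_w\ne f^\star\}]$. Since $q$ crosses $1/2$ at $-t$, the weight $|1-2q(Z)|$ is at most twice the $\mu$-measure of the closed interval between $Z$ and $-t$. By Fubini's theorem, the excess risk is at most
\[
2\int_{z\le-t}\PP(Z\le z,\,S>s(-t))\,d\mu(z)+2\int_{z\ge-t}\PP(Z\ge z,\,S\le s(-t))\,d\mu(z).
\]
Outside $[z_-,z_+]$ the integrands are at most $1/n$. Inside, they are at most $e(z)$, because $s(\cdot)$ is increasing. For such $z$,
\[
D_z(\R)-D_z(I)\le\PP(Z>z,\,S<s_-)+\PP(Z\le z,\,S>s_+)\le2/n.
\]
Apply~\eqref{eq:eD} and integrate.
\end{proof}

\subsection{Using the decay of the noise}

For $z\le0$ we have $q(z)\ge g(t)$, and so
\begin{equation}\label{eq:decay}
\mu([z,\tfrac1{10}])\ge q(z)-g(t+\tfrac1{10})\ge\gamma\,q(z).
\end{equation}
By~\eqref{eq:layer}, $p_-\le q(0)+\int_{z<0}F\,d\mu$. Combining this with~\eqref{eq:decay} at $z=0$ gives
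\begin{equation}\label{eq:signal}
\int u\,d\mu\ge c\gamma p_-.
\end{equation}

\begin{lemma}[Angle bounds]\label{lem:angles}
If $w$ satisfies~\eqref{eq:cert} and $\nu\le p_-$, then
\begin{align}
\theta&\le CL\gamma^{-1}\sqrt{\nu/p_-},\label{eq:theta}\\
F(z)\,\alpha(z)\,q(z)&\le CL\gamma^{-1}\sqrt{\nu p_-}\qquad\text{for all }z\in[-t,0].\label{eq:alpha}
\end{align}
\end{lemma}

\begin{proof}
Integrate~\eqref{eq:eD} and use~\eqref{eq:cert} with $I=\R$. This gives $\int(e+\theta u)\,d\mu\le CL\sqrt{\nu p_-}$. Then~\eqref{eq:theta} follows from~\eqref{eq:signal}. By Lemma~\ref{lem:mono} and~\eqref{eq:decay},
\[
\int e\,d\mu\ge c\,e(z)\,\mu([z,\tfrac1{10}])\ge c\gamma\,e(z)\,q(z).
\]
Lemma~\ref{lem:local}(a) now gives~\eqref{eq:alpha}.
\end{proof}

\begin{proposition}[Risk of the equal-mass halfspace]\label{prop:risk}
Let $\epsilon\le p$. If $w$ satisfies~\eqref{eq:cert} and $\nu\le c\gamma^2L^{-6}\epsilon^{4/3}\kappa^{-1/3}$, then $\err(f_w)-\err(f^\star)\le\epsilon/2$.
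\end{proposition}

\begin{proof}
Since $\kappa\ge p/2$, the hypothesis gives $1/n\le\nu\le p/2\le\kappa\le p_-$. We will find an interval $I$ as in Lemma~\ref{lem:locrisk} with
\begin{equation}\label{eq:V}
V(I)\le CL^3\gamma^{-1}\sqrt{\nu\kappa}.
\end{equation}
That lemma and~\eqref{eq:cert} then bound the excess risk by $CL^{5/2}\gamma^{-1/2}\nu^{3/4}\kappa^{1/4}\le\epsilon/2$.

\medskip\noindent\emph{Case 1: $\kappa=p\lambda^{3/2}$.} Let $\eta=CL\theta$, so that $\PP(|S-Z|>\eta)\le n^{-2}$. Take $s=-t+\eta$ in~\eqref{eq:minmax}. By the concavity of $\log F$,
\[
e(-t)\le F(-t+2\eta)-p+n^{-2}\le p\big(\exp(2\lambda\eta)-1\big)+n^{-2}.
\]
As also $e(-t)\le p$, we get $e(-t)\le Cp\lambda\eta+n^{-2}$. By Lemma~\ref{lem:local}(a) and~\eqref{eq:theta},
\[
\alpha(-t)\le CL^2\gamma^{-1}\lambda\sqrt{\nu/\kappa}.
\]
The hypothesis gives $\lambda^2\nu/\kappa\le c\gamma^2L^{-6}\lambda^2(p/\kappa)^{4/3}=c\gamma^2L^{-6}$, so $\alpha(-t)\le c_\star/L$. The band of Lemma~\ref{lem:band} at $-t$ has $V(I)\le CLp\,\alpha(-t)$. Since $p\lambda\le\kappa$, this gives~\eqref{eq:V}.

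\medskip\noindent\emph{Case 2: $\kappa=p_-$ and $\alpha(-t)\le c_\star/L$.} Use the same band. Since $q(-t)\ge1/2$, the bound~\eqref{eq:V} follows from~\eqref{eq:alpha} at $z=-t$.

\medskip\noindent\emph{Case 3: $\kappa=p_-$ and $\alpha(-t)>c_\star/L$.} We move toward the bulk until the local angle is small. Let $z_j=F^{-1}(2^jp)$, and let $J\ge1$ be the least index for which either $2^Jp>F(0)$ or $\alpha(z_J)\le c_\star/L$. Then $J\le CL$, and~\eqref{eq:alpha} gives
\begin{equation}\label{eq:dyadic}
2^jp\,q(z_j)\le CL^2\gamma^{-1}\sqrt{\nu p_-}\qquad(0\le j<J).
\end{equation}
Take $z_-=s_-=-\infty$. If $2^Jp>F(0)$, take $z_+=s_+=\infty$. Otherwise take $z_+$ and $s_+$ from Lemma~\ref{lem:band} at $z_J$, which is admissible in Lemma~\ref{lem:locrisk} because $s(-t)\le s(z_J)$. In both cases $\PP(S\in I)\le C2^Jp$. Since $q$ is nonincreasing, its integral over an event of given mass is largest for a lower tail of $Z$. Therefore
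\[
V(I)\le\E[q(Z)\one\{S\in I\}]\le\int_0^{\PP(S\in I)}q(F^{-1}(a))\,da\le p+C\sum_{j<J}2^jp\,q(z_j).
\]
As $p\le2p\,q(z_0)$, the bound~\eqref{eq:dyadic} gives~\eqref{eq:V}.
\end{proof}

\subsection{Orientation and threshold estimation}

\begin{proof}[Proof of Theorems~\ref{thm:dir} and~\ref{thm:risk}]
Condition on a first sample for which Proposition~\ref{prop:cert} holds. The last steps of the algorithm do not depend on the sign of $w$, so assume $\theta\le\pi/2$. If $\theta=0$, then~\eqref{eq:theta} and Proposition~\ref{prop:risk} hold trivially. Under either hypothesis on $n$ we have $\nu\le c\gamma^2p_-/L^4$, and hence $\theta\le c/L$. Each of the three steps below fails with probability at most $\delta/6$.

\emph{The rare label.} Outside an event of probability $1/n$, we have $|S-Z|\le1/4$. The conditional mean $\E[Y\mid Z]$ is nonnegative for $Z>-1$ and at least $\gamma$ for $Z>1/10$. Hence
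\[
\E[Y\one\{|S|\le1/2\}]\ge\gamma\,\PP(\tfrac1{10}<Z\le\tfrac19)-2/n\ge c\gamma.
\]
Since $n\gamma^2\ge Ck$, Hoeffding's inequality gives $\widehat y=-1$.

\emph{The orientation.} Under the hypothesis of Theorem~\ref{thm:dir}, \eqref{eq:theta} gives $\theta\le c\tau/L\le c\gamma/L$. By~\eqref{eq:layer}, \eqref{eq:cov} and~\eqref{eq:signal}, we have $-\E[ZB]\ge c\gamma p_-$. By (L2), $|\E[(S-Z)B]|\le CL\theta p_-$. Hence $-\E[SB]\ge c\gamma p_-$. The clipping argument of Step~4 shows that the empirical mean of $SB$ is within $CL(\sqrt{kp_-/n}+k/n)\le\sqrt{\nu p_-}$ of $\E[SB]$. It is therefore negative, so $\widehat w=w$. This proves Theorem~\ref{thm:dir}.

\emph{The threshold.} Let $\ell=\log(n/\delta)$. The rule that predicts $-1$ exactly on $\{S\in A\}$ has risk $p_-+\E[Y\one\{S\in A\}]$. Apply Bernstein's inequality to the half-lines ending at the $j/n$-quantiles of $S$, and note that every cell between consecutive quantiles holds $O(\ell)$ examples. For all half-lines $A$ simultaneously, we get $N_A+\ell\asymp n\PP(S\in A)+\ell$ and
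\[
\Big|\sum_iY_i\one\{S_i\in A\}-n\E[Y\one\{S\in A\}]\Big|\le C_3\sqrt{N_A\ell}+C\ell.
\]
Compare the penalized minimizer with the half-line that defines $f_w$, which has mass $p$. This gives
\[
\err(\widehat f)\le\err(f_w)+C\sqrt{p\ell/n}+C\ell/n\le\err(f_w)+\epsilon/2.
\]
Proposition~\ref{prop:risk} completes the proof of Theorem~\ref{thm:risk}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
The function $\rho(z)e^{\beta z^2/2}$ is an integral of log-convex functions, so it is log-convex. Hence there is $a\in\R$ with $\rho(-t+x)\ge\rho(-t)e^{ax-\beta x^2/2}$ for all $x$. We may assume $\rho(-t)\ge p$. Taking $x=a/\beta$ and using $\rho\le C$ gives $a^2\le2\beta\log(C/p)$. Integrating over $x<0$ gives $p\ge c\rho(-t)/(|a|+\sqrt\beta)$. This bounds $\lambda$. The sample bound follows from Theorem~\ref{thm:risk} and~\eqref{eq:gamma}.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

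Auxiliary symbols in each subsection are local to it.

\subsection{Proof of Theorem~\ref{thm:sq}}

\paragraph{The instance.} Define $\xi$, $\sigma$ and $b$ by
\[
\xi e^{\xi^2}=\lambda_0,\qquad\sigma=e^{-\xi^2},\qquad e^{-b}=p_0\lambda_0^{3/2}\sqrt\xi.
\]
The hypotheses make $\xi$ large, with $\xi^2\le\log\lambda_0$, and give $b\ge4$. Let $U$ have density $e^x/(e^b-1)$ on $[0,b]$. Its mean $m$ is at least $3$, and its standard deviation $s$ lies in $[c,\sqrt2]$. With an independent $X'\sim\mathcal N(0,I_{d-1})$, the vector $X=((U-m)/s,X')$ is isotropic and log-concave.

For a unit vector $v\in\R^{d-1}$, let the target be
\[
f_v=\sign(\Lambda_v),\qquad\Lambda_v=U+\sigma(\ip v{X'}+\xi).
\]
Its margin is $\Lambda_v/a$, where $a=\sqrt{s^2+\sigma^2}\in[c,2]$, so $t^\star=(m+\sigma\xi)/a\ge1$. Take $g(x)=\frac14e^{-2ax}$. Then $\PP(Y=-1\mid X)=Q(\Lambda_v)$, where
\begin{equation}\label{eq:Q}
Q(x)=\tfrac12\one\{x<0\}+Q_0(x),\qquad Q_0\text{ continuous},\qquad|Q_0'(x)|=\tfrac12e^{-2|x|}.
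\end{equation}
By the Gaussian tail bounds and $\phi(\xi)\asymp\sqrt\sigma$,
\[
p=\E\,\Phi(-\xi-U/\sigma)\asymp e^{-b}\sigma\phi(\xi)/\xi^2\asymp p_0.
\]
The density of $\Lambda_v$ at zero is $\E\,\phi(\xi+U/\sigma)/\sigma\asymp e^{-b}\phi(\xi)/\xi$. Hence $\lambda\asymp\xi/\sigma=\lambda_0$. Put
\[
\omega=e^{-b}\sigma^2=p_0\,\xi^{5/2}/\sqrt{\lambda_0}.
\]

\paragraph{A reference law.} Let $P_0$ have the same marginal, with $P_0(Y=-1\mid X)=\bar q(U):=\E[Q(\Lambda_v)\mid U]$. This does not depend on $v$. The event $\ip v{X'}\in[-1,0]$ shows that $\bar q(U)\ge ce^{-2U}$, and the event $\ip v{X'}\ge0$ shows that $1-\bar q(U)\ge3/8$. For a query $\psi$, put
\[
\chi=e^{-U}\big(\psi(X,-1)-\psi(X,1)\big),\qquad\Gamma_v=e^U\big(Q(\Lambda_v)-\bar q(U)\big).
\]
With norms and inner products in $L^2$ of the marginal,
\begin{equation}\label{eq:query}
\E_v\psi-\E_0\psi=\ip\chi{\Gamma_v},\qquad\|\chi\|^2\le C\,\E\Var_0(\psi\mid X)\le C\Var_0\psi.
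\end{equation}

\paragraph{Correlations.} Expand $\Gamma_v=\sum_{j\ge1}c_j(U)H_j(\ip v{X'})$ in orthonormal Hermite polynomials. Then $\ip{\Gamma_v}{\Gamma_{v'}}=K(\ip v{v'})$, where $K(\varrho)=\sum_{j\ge1}k_j\varrho^j$ and $k_j=\E c_j(U)^2$. For $\varrho\in[0,1]$, $K(\varrho)$ is a nonnegative quadratic form in $Q$. It is therefore at most twice the sum of its values at the two parts of~\eqref{eq:Q}.

By the Gaussian Poincar\'e inequality, the part $Q_0$ contributes at most
\[
\varrho\,\sigma^2\,\E\big[e^{2U}e^{-4\Lambda_v}\big]\le C\varrho\,\sigma^2\,\E e^{-2U}\le C\varrho\,\omega.
\]
For standard Gaussians $G,G'$ with correlation $\varrho\in[0,1/2]$, Plackett's identity gives
\[
\Cov(\one\{G<-y\},\one\{G'<-y\})=\int_0^\varrho\frac{e^{-y^2/(1+x)}}{2\pi\sqrt{1-x^2}}\,dx\le\varrho\,e^{-y^2/(1+\varrho)}.
\]
Take $\varrho_0=\xi^{-2}$, and note that $(\xi+x)^2/(1+\varrho_0)\ge\xi^2-1+\xi x$ for $x\ge0$. Substituting $U=\sigma x$, the jump contributes at $\varrho_0$ at most
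\[
C\varrho_0\,e^{-b}\sigma\int_0^\infty e^{3\sigma x-\xi^2-\xi x}\,dx\le C\varrho_0\,\omega.
\]
Thus $K(\varrho_0)\le C\varrho_0\omega$, and in particular $k_1\le C\omega$. Also
\[
K(1)\le C\omega+\E[e^{2U}\Phi(-\xi-U/\sigma)]\le Ce^{-b}=C\omega e^{2\xi^2}.
\]
Let $K_2(\varrho)=K(\varrho)-k_1\varrho$. For $|\varrho|\le\varrho_0$ we have $|K_2(\varrho)|\le(\varrho/\varrho_0)^2K(\varrho_0)$. For $|\varrho|>\varrho_0$ we have $|K_2(\varrho)|\le K(1)$ and $\xi^4\varrho^2\ge1$. In both cases,
\[
|K_2(\varrho)|\le C\omega\,\xi^4\varrho^2\exp(2\xi^6\varrho^2).
\]
For independent uniform unit vectors $v,v'$, the overlap $\varrho=\ip v{v'}$ satisfies $\PP(|\varrho|>x)\le2e^{-(d-1)x^2/2}$. Since $d\ge Cr\xi^6$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:K2}
\big(\E K_2(\varrho)^r\big)^{1/r}\le C\omega\,\xi^4r/d.
\end{equation}

\paragraph{One query.} Let $\Gamma_v'$ be $\Gamma_v$ without its term of degree one. Since $r$ is even,
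\[
\E_v\big|\ip\chi{\Gamma'_v}\big|^r=\big\langle\chi^{\otimes r},\E_v(\Gamma'_v)^{\otimes r}\big\rangle\le\|\chi\|^r\big(\E K_2(\varrho)^r\big)^{1/2},
\]
where in this display $\E_v$ averages over uniform $v$. The term of degree one contributes to $\ip\chi{\Gamma_v}$ a linear form in $v$, with coefficient vector of norm at most $\sqrt{k_1}\|\chi\|$. Its $L^r$ norm is at most $C\|\chi\|\sqrt{\omega r/d}$. By~\eqref{eq:query}, \eqref{eq:K2} and Markov's inequality, all but an $e^{-r}$ fraction of the vectors $v$ satisfy
\[
(\E_v\psi-\E_0\psi)^2\le\frac{C\omega\,\xi^4r}{d}\Var_0\psi\le\frac{\Var_0\psi}{2M}.
\]
The last step uses $\xi^{13/2}\le\log^4\lambda_0$. We also have $\Var_0\psi\le\E_v\psi\,(1-\E_v\psi)+|\E_v\psi-\E_0\psi|$. So for these $v$, the value $\E_0\psi$ is a valid answer of $\mathrm{VSTAT}(M)$.

\paragraph{Conclusion.} Let the oracle answer $\E_0\psi$ whenever this is valid. Fix the coins of the algorithm, and let $\widehat f$ be its output when all answers are $\E_0\psi$. By a union bound over the queries, it outputs this same $\widehat f$ for at least $3/4$ of the vectors $v$.

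Suppose $\ip v{v'}\le1/2$. Given $U$, both targets are negative with probability at most $\Phi(-2y/\sqrt3)\le\Phi(-y)/2$, where $y=\xi+U/\sigma$. Hence $\PP(f_v\ne f_{v'})\ge p$. The vectors $v$ with $\PP(\widehat f\ne f_v)<p/2$ therefore lie in a single cap $\{\ip v{v_0}>1/2\}$, which has measure at most $1/4$. Since $g\le1/4$, the excess risk is at least half the disagreement. So at least half of the vectors $v$ give excess risk at least $p/4$. Averaging over the coins finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

Let $\beta=C(\epsilon/p)^{1/3}\le1/2$ and $g(x)=\frac{1-\beta}2e^{-2tx}$. At $-t$, the function $q$ jumps by $\beta$ and its logit jumps by at most $5\beta$. Elsewhere $|q'(z)|\le te^{-2t|z+t|}$, and the derivative of the logit is at most $4t$ in absolute value.

Consider two normals at angle $\theta\le1/t$. Their projections of $X$ can be written as $A+B$ and $A-B$, with independent $A\sim\mathcal N(0,\cos^2\frac\theta2)$ and $B\sim\mathcal N(0,\sin^2\frac\theta2)$. The indicator that the two targets disagree is $J=\one\{|A+t|\le|B|\}$. Put $\Omega=\exp(-2t(|A+t|-|B|)_+)$, so that $J\le\Omega\le1$. The symmetrized Kullback--Leibler divergence between the two sample laws is the expected product of the difference of the probabilities and the difference of the logits. It is thus at most
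\[
\E\big[(\beta J+2t|B|\Omega)(5\beta J+8t|B|)\big]\le C\,\E[\beta^2J+t^2B^2\Omega].
\]
The density of $A$ at $-t+x$ is at most $C\phi(t)e^{t|x|}$, and it is at least $c\phi(t)$ for $0\le x\le\theta$. Since $\phi(t)\asymp tp$ and $t\theta\le1$, integrating first over $A$ and then over $B$ gives
\[
\E J\asymp p\,t\theta,\qquad\E[t^2B^2\Omega]\le Cp\,(t\theta)^2.
\]
Packing a spherical cap gives $e^{cd}$ normals with pairwise angles in $[c\beta^2/t,\beta^2/t]$. Their pairwise divergences are at most $Cp\beta^4$, and their targets disagree pairwise on mass at least $cp\beta^2$. The excess risk of any classifier is at least $\beta$ times its disagreement with the target. If the constant in $\beta$ is large enough, a classifier with excess risk $\epsilon$ therefore identifies the target within the packing. By Fano's inequality, this takes at least $cd/(p\beta^4)\ge c\,dp^{1/3}/\epsilon^{4/3}$ samples. \qed

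\end{document}
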